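# Korn constants and self-weights of growing Lipschitz structures in additive manufacturing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-weight penalization in additive manufacturing integrates the compliance under gravity over all construction heights. Blank and Urmann showed that it is well-defined on rectangular design domains by proving Korn's inequality with a constant independent of the height. Here it is determined how far these two results extend among Lipschitz domains with a Lipschitz base. In every dimension, a height-independent Korn constant exists if and only if an overhang angle condition holds. Under a support condition, which in the plane holds whenever no floating islands occur, matching lower and upper bounds are proved at every height for both the Korn constant and the self-weight. They give an explicit geometric criterion for a finite penalty and the optimal condition on the weight function. For a planar monotone overhang, the penalty is finite exactly when the profile lies in $W^{1/5,5}$. Under the same support condition, the criterion also identifies the shapes that are limits of two-phase fields with bounded penalty and bounded Ginzburg–Landau energy.

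## 1 Introduction

Overhangs can be restricted in structural optimization by geometric or by mechanical means. Geometric approaches bound or penalize the overhang angle, see e.g. [8, 9]. The mechanical approach of Allaire et al. [3, 4] penalizes the compliance of each intermediate structure under its own weight. A phase field version is given in [6]. For a density version, convergence with a growing number of layers is shown in [11] under a hypothesis of height-independent bounds on the states.

Blank and Urmann [5] treat several materials and a weight $\omega(h)$ on the construction height $h$. For a rectangular design domain, they prove that the intermediate domains $\Omega_h$ share one Korn constant. They deduce that the penalty is finite if $\int\omega(h)|\Omega_h|\,dh<\infty$. Their proof covers $\Omega_h$ by scaled copies of the box. For other domains this is not available, since a horizontal cut through a smooth body can create cusps and arbitrarily thin plates.

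Much is known about a single irregular domain. Korn's inequality holds on John domains [2], and the converse is true under a separation property, in particular for finitely connected planar domains [13]. For cusps and peaks, counterexamples and weighted substitutes are given in [1, 16]. Hölder domains are treated in [15] and thin domains in [10]. The qualitative planar case of Theorem 4 below is close to [13]. We are not aware of an earlier two-sided geometric estimate of the self-weight.

In this article, both the Korn constant and the self-weight are expressed through one quantity. Let $\ell(p,t)$ be the horizontal distance from a point $p$ of the body to the layer lying $t$ units lower. For a Lipschitz body with a Lipschitz base, the Korn constants are bounded if and only if $\ell(p,t)/t$ is bounded. If the body also satisfies the support condition (S) of Section 2, its self-weight at height $h$ is comparable to
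$$
h^3+\int_{\{x:\,(x,h)\in\Omega\}}\int_0^\infty\frac{\ell((x,h),t)^4}{t^2}\,dt\,dx .
$$
Hence the method of [5] reaches exactly the domains that obey an angle condition, and one smooth cavity defeats it. The penalty itself stays finite on a much larger class. For example, a planar overhang of unit length and small slope $\alpha$ has Korn constants up to order $\alpha^{-2}$, but a penalty of order only $\log(1/\alpha)$.

The lower bounds superpose classical Kirchhoff–Love displacements of all thicknesses. The upper bounds use two known devices: the comparison of local rigid motions at the scale of the thickness, as in [7], and averaging over a family of curves, as in [17]. The main step is to construct a family whose width follows the local length of the overhang.

Section 2 fixes the setting, and Section 3 contains the estimates. In Section 4 they are applied to the phase field model of [5]. Section 5 gives examples, including one which shows that (S) cannot be omitted in three dimensions. Two auxiliary results are proved in the appendix.

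## 2 The self-weight problem

Let $d\ge2$ and $n=d-1$. Points are written $p=(\hat p,p_d)$ or $(x,y)\in\mathbb R^n\times\mathbb R$. Open balls in $\mathbb R^d$ and $\mathbb R^n$ are denoted by $B$ and $B'$. Closed horizontal discs are denoted by
$$D(p,\rho)=\{p+(\xi,0):|\xi|\le\rho\}.$$

Throughout, $\Omega\subset\mathbb R^n\times(0,H)$ is a bounded Lipschitz domain of height $H$. Its intermediate structures and layers are
$$
\Omega_h=\Omega\cap\{y<h\},\qquad A_s=\{x:(x,s)\in\overline\Omega\}\quad(0\le s\le H),
$$
and $A_s:=A_0$ for $s<0$. We assume that the base $A_0$ is the closure of a nonempty open Lipschitz set. For $d=2$ this means a finite union of nondegenerate intervals. We put $\Gamma_B=A_0\times\{0\}$, and $H^1_B(\Omega_h)$ consists of the $H^1$ functions with zero trace on $\Gamma_B$.

By the uniform cone property of Lipschitz sets [12, Section 2.4], there is $\kappa\in(0,\frac12]$ with $\operatorname{diam}\Omega\le1/\kappa$ and the following properties.

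**(B)** For $b\in\Gamma_B$ and $0<\rho\le\kappa$, the set $\Gamma_B\cap B(b,\rho)$ contains a horizontal disc of radius $\kappa\rho$.

**(C)** For each $p\in\overline\Omega$ there is $v_p=(\hat v_p,\pm1)$ with $|v_p|\le1/\kappa$ such that
$$B(q+\tau v_p,\kappa\tau)\subset\Omega\qquad\text{for all } q\in\overline\Omega\cap B(p,\kappa),\ 0<\tau\le\kappa .$$

A horizontal cone axis can always be tilted, so the form of $v_p$ is no restriction. We fix these vectors. The notation $\lesssim$, $\gtrsim$, $\approx$ refers to constants depending only on $d$ and $\kappa$, unless stated otherwise.

The following *support condition* is assumed only where it is mentioned. We decrease $\kappa$ if necessary.

**(S)** For each $p\in\overline\Omega$ there is a $\kappa^{-1}$-Lipschitz curve $\gamma_p:[0,1]\to\overline\Omega\cap\{y\le p_d\}$ from $p$ to $\Gamma_B$ with $D(\gamma_p(\sigma),\kappa\sigma)\subset\overline\Omega$ for all $\sigma$.

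The curve may run horizontally, so (S) does not restrict the overhang angle and allows flat ceilings. An *island* is a component of some $\Omega_h$ whose closure does not meet $\Gamma_B$. For $d=2$, the absence of islands implies (S), see Lemma 7.

Let $\mathcal E(u)=\frac12(\nabla u+\nabla u^T)$. For a bounded, uniformly positive definite elasticity tensor $\mathcal C$ and a bounded force $f$, the *self-weight* is
$$
F(h)=\sup_{u\in H^1_B(\Omega_h)^d}\int_{\Omega_h}\big(2f\cdot u-\mathcal C\mathcal E(u):\mathcal E(u)\big)\in[0,\infty].\tag{1}
$$
It equals $\int f\cdot u$ whenever the elasticity system has a solution $u\in H^1_B(\Omega_h)^d$, and it remains meaningful when Korn's inequality fails. Unless stated otherwise, $f=-e_d$. For a positive weight $\omega\in C((0,H])$ and $M$ layers of thickness $\delta=H/M$, the penalties are
$$
W=\int_0^H\omega(h)F(h)\,dh,\qquad W_\Delta=\delta\sum_{k=1}^M\omega(k\delta)F(k\delta).
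$$
We will compare $F$ pointwise with a measurable function, so $W$ may be read as an upper or as a lower integral.

Let $\mathcal T$ be the space of smooth vector fields on $\mathbb R^d$ that vanish on $\{y=0\}$. We denote by $K(h)$, $F_+(h)$ and $F_-(h)$ the best constants, possibly infinite, in
$$
\|\nabla u\|_2^2\le K(h)\|\mathcal E(u)\|_2^2,\qquad \|u\|_1^2\le F_+(h)\|\mathcal E(u)\|_2^2\qquad(u\in H^1_B(\Omega_h)^d),
$$
$$
\Big(\int_{\Omega_h}u_d\Big)^2\le F_-(h)\|\mathcal E(u)\|_2^2\qquad(u\in\mathcal T).
$$
The norms are taken on $\Omega_h$. Clearly $F_-\le F_+$. With constants depending on the bounds for $\mathcal C$ and on $\|f\|_\infty$,
$$
F\le CF_+\ \text{ for every bounded } f,\qquad F\ge cF_-\ \text{ if $f$ is a nonzero constant multiple of }e_d.\tag{2}
$$

Finally, for $p\in\overline\Omega$ and $t>0$ we define the *overhang length*
$$\ell(p,t)=\operatorname{dist}(\hat p,A_{p_d-t}),$$
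which is lower semicontinuous. With $\sup\emptyset=0$, we set
$$
G(h)=\int_{\{x:(x,h)\in\Omega\}}\int_0^\infty\frac{\ell((x,h),t)^4}{t^2}\,dt\,dx,
$$
$$
L(h)=\sup_{(x,h)\in\Omega,\ t>0}\frac{\ell((x,h),t)}t,\qquad L=\sup_{p\in\overline\Omega,\ t>0}\frac{\ell(p,t)}t .
$$
The bound $L\le1$ is the layerwise form of the 45° rule. We call $L<\infty$ the *overhang angle condition*.

## 3 Analytical results for the intermediate structures

We use the constants
$$\nu=2\kappa^{-3},\qquad \Lambda=8\nu,\qquad r=\kappa/(8\nu),\qquad t_*=r/\Lambda .$$
The Hardy–Littlewood maximal operator on $\mathbb R^n$ is denoted by $\mathcal M$. It is bounded on $L^2$ and on $L^4$. We start with two geometric consequences of (S).

**Lemma 1.** *Assume (S). Let $c,q\in\overline\Omega$ with $|q-c|\le\kappa/2$, and let $v_c$ point upwards. Then there is a horizontal $\nu$-Lipschitz curve $\beta_q$ on $[0,r]$ with $\beta_q(0)=q$ and $D(\beta_q(\rho),\rho)\subset\overline\Omega$.*

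*Proof.* Lift $\gamma_q$ to the height of $q$ by setting
$$
\beta_q(\rho)=\gamma_q(\rho/\kappa)+\big(q_d-\gamma_q(\rho/\kappa)_d\big)v_c .\tag{3}
$$
The disc $D(\gamma_q(\rho/\kappa),\rho)$ lies in $\overline\Omega\cap B(c,\kappa)$, and the coefficient of $v_c$ lies in $[0,\kappa]$. Thus (C) applies. The Lipschitz constant is at most $\kappa^{-2}(1+\kappa^{-1})\le\nu$. ∎

For $p\in\Omega$, we call the pair $(p,t)$ *good* if
$$\ell(p,t)\ge\Lambda t\qquad\text{and}\qquad \ell(p,t/2)\le0.9\,\ell(p,t).$$

**Lemma 2.** *Assume (S). Let $p=(x,h)$, let $(p,t)$ be good, and put $\ell=\ell(p,t)$. Then*
$$\big|\Omega\cap\big(B'(x,0.95\,\ell)\times(h-t/2,h)\big)\big|\gtrsim t\ell^n .$$

*Proof.* Since $\ell(p,t/2)\ne\ell(p,t)$, we have $t/2<h$. Hence there is $q\in\overline\Omega$ at height $h-t/2$ with $|\hat q-x|\le0.9\ell$. From $\Lambda t\le\ell\le1/\kappa$ we get $t\le\kappa$ and $t/(2\kappa)\le\ell/100$.

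If $v_q$ pointed downwards, then $q+\frac t2v_q\in\Omega$ would give $\ell\le0.91\ell$. So Lemma 1 applies with $c=q$. For $\rho=\kappa r\ell/10$, the disc $D(\beta_q(\rho),\rho)$ lies within distance $\ell/100$ of $q$. By (C), its translates by $\tau v_q$, $0<\tau<t/2$, lie in the set in question. ∎

The test fields are defined as follows. For $0\le s<h$ and $w\in C_c^\infty(\mathbb R^n\setminus A_s)$, let
$$
u(z,y)=\big((h-y)\nabla w(z),\,w(z)\big)\ \text{ for } y>s,\qquad u=0\ \text{ for } y\le s.\tag{4}
$$
The compact set $\operatorname{supp}w\times\{s\}$ misses $\overline\Omega$. Hence the jump can be smoothed outside $\overline\Omega$, and $u|_{\Omega_h}$ is the restriction of a field in $\mathcal T$. The entries $\mathcal E(u)_{id}$ vanish, so on $\Omega_h$
$$
|\mathcal E(u)|\le(h-s)\,|\nabla^2w|\,\chi_{\{s<y<h\}}.\tag{5}
$$
We fix $\psi\in C_c^\infty(B'(0,0.99))$ with $0\le\psi\le1$ and $\psi=1$ on $B'(0,0.95)$.

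**Theorem 3.** *Assume (S). Then for every $h\in(0,H]$*
$$
F_-(h)\approx F_+(h)\approx h^3+G(h),\qquad K(h)\approx1+L(h)^2 .
$$

*Proof of the lower bounds.* By (B) and (C), $\int_{\Omega_h}y\gtrsim h^2$, while $|\Omega_h|\lesssim h$. Thus the field $u=ye_d$ gives $F_-(h)\gtrsim h^3$.

*Step 1: reduction to good pairs.* Fix $p=(x,h)\in\Omega$ and write $\ell(t)=\ell(p,t)$. This function is bounded and vanishes for small $t$. Hence $I=\int_0^\infty\ell(t)^4t^{-2}dt$ is finite. The values of $t$ with $\ell(t/2)>0.9\ell(t)$ contribute at most
$$0.9^{-4}\int_0^\infty\ell(t/2)^4t^{-2}dt=\tfrac12\,0.9^{-4}I\le0.8\,I .$$
Any other $t$ with $\ell(t)>0$ is either good or satisfies $\ell(t)<\Lambda t$ and $t<2h$. The latter values contribute at most $Ch^3$. Put
$$X_t=\{x:((x,h),t)\text{ is good}\},\qquad\Theta(t)=t^{-1}\int_{X_t}\ell((x,h),t)^4dx .$$
Absorbing $0.8I$ and integrating in $x$ yields
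$$
G(h)\lesssim h^3+\int_0^\infty\Theta(t)\frac{dt}t=h^3+\int_1^2\sum_{j\in\mathbb Z}\Theta(2^j\lambda)\,\frac{d\lambda}\lambda.\tag{6}
$$

*Step 2: one thickness.* For fixed $t$ write $\ell_x=\ell((x,h),t)$ and define
$$w_t(z)=t^{-2}\int_{X_t}\ell_x^{4-n}\,\psi\big((z-x)/\ell_x\big)\,dx .$$
This function is smooth and nonnegative. Its support is compact and has distance at least $\Lambda t/100$ from $A_{h-t}$. Let $u^t$ be the field (4) with $w=w_t$ and $s=(h-t)_+$. Lemma 2 gives
$$\int_{\Omega_h}u^t_d\gtrsim\Theta(t).$$
For $0\le\phi\in L^2(\mathbb R^n)$ we have $\int\phi|\nabla^2w_t|\lesssim t^{-2}\int_{X_t}\ell_x^2\,\mathcal M\phi(x)\,dx$. By duality,
$$\|\nabla^2w_t\|_2^2\lesssim t^{-3}\Theta(t).$$

*Step 3: superposition.* For $t'\le t$, estimate (5) implies
$$
\int_{\Omega_h}|\mathcal E(u^t)||\mathcal E(u^{t'})|\le t\,t'^2\|\nabla^2w_t\|_2\|\nabla^2w_{t'}\|_2\lesssim(t'/t)^{1/2}\sqrt{\Theta(t)\Theta(t')} .
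$$
Fix $\lambda$, and let $u$ be the sum of the $u^t$ over finitely many $t=2^j\lambda$. Then $\|\mathcal E(u)\|_2^2\lesssim\sum\Theta(t)$ and $\int_{\Omega_h} u_d\gtrsim\sum\Theta(t)$. Therefore $F_-(h)\gtrsim\sum_j\Theta(2^j\lambda)$ for every $\lambda$. With (6) we obtain $F_-(h)\gtrsim h^3+G(h)$.

*Step 4: the Korn constant.* Always $K(h)\ge1$. Let $p=(x,h)\in\Omega$, and suppose that the finite number $L_p=\sup_t\ell(p,t)/t$ is at least $2\Lambda$. Choose $t$ with $\ell:=\ell(p,t)\ge0.9L_pt$. Then $\ell(p,t/2)\le L_pt/2\le0.9\ell$, so $(p,t)$ is good.

Use (4) with $s=(h-t)_+$ and $w(z)=(z_1-x_1)\psi((z-x)/\ell)$. Lemma 2 gives $\|\partial_1u_d\|_2^2\gtrsim t\ell^n$, and (5) gives $\|\mathcal E(u)\|_2^2\lesssim t^3\ell^{n-2}$. Hence $K(h)\gtrsim L_p^2$. ∎

*Proof of the upper bounds.* Fix $u\in H^1_B(\Omega_h)^d$. For $q\in\overline\Omega$ with $q_d<h$, define the *depth* and the local strain by
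$$t(q)=h-q_d,\qquad\zeta(q)^2=t(q)^{-d}\int_{\Omega\cap B(q,t(q)/2)}|\mathcal E(u)|^2 .$$
Lemma 6 in the appendix provides functions $U_0,U_1\ge0$ on $\Omega_h$ with
$$\|u\|_1\lesssim\|U_0\|_1,\qquad\|\nabla u\|_2\lesssim\|U_1\|_2.\tag{7}$$
For every rectifiable curve $\Gamma\subset\overline\Omega\cap\{y<h\}$ from $p\in\Omega_h$ to $\Gamma_B$, they satisfy
$$
U_0(p)\lesssim t(p)\zeta(p)+\int_\Gamma\frac{|q-p|+t(q)}{t(q)}\,\zeta(q)\,|dq|,\qquad
U_1(p)\lesssim\zeta(p)+\int_\Gamma\frac{\zeta(q)}{t(q)}\,|dq|.\tag{8}
$$

*Step 1: dyadic levels.* Let $t_j=2^{-j}h$ for $j\ge0$. *Level $j$* consists of the points with depth in $[t_{j+1},t_j]$. Put
$$\Omega^j=\{q\in\Omega:t_j/4<t(q)<2t_j\},\qquad \alpha_j=\|\mathcal E(u)\|_{L^2(\Omega^j)},$$
$$Z_j(z)^2=t_j^{-d}\int_{\Omega^j\cap\{|\hat q-z|<2t_j\}}|\mathcal E(u)|^2\,dq .$$
Then
$$
\sum_j\alpha_j^2\le3\|\mathcal E(u)\|_2^2,\qquad\|Z_j\|_{L^2(\mathbb R^n)}\lesssim t_j^{-1/2}\alpha_j,\tag{9}
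$$
$$
\zeta(q)\lesssim Z_j(z)\qquad\text{if $q$ is in level $j$ and }|z-\hat q|\le t_j.\tag{10}
$$

Let $P_j$ be the compact set of all $\hat q$ with $q\in\overline\Omega$ and $t_j\le t(q)\le2t_j$. Define $g_j(z)=\operatorname{dist}(z,P_j)$ if $(z,h)\in\Omega$, and $g_j(z)=0$ otherwise. Since $A_{h-t}\subset P_j$ for $t_j\le t\le2t_j$, we have
$$g_j\le L(h)t_j,\qquad\sum_jt_j^{-1}\|g_j\|_4^4\le2G(h).$$
For $\mu_j=\sup_{i\ge j}\mathcal Mg_i$ it follows that
$$
\sum_jt_j^{-1}\|\mu_j\|_4^4\lesssim\sum_i\|g_i\|_4^4\sum_{j\le i}t_j^{-1}\lesssim G(h).\tag{11}
$$
Let $J$ be the set of indices $j$ such that $t_j>t_*$, or $g_j\ge r/8$ on some ball of radius $r/8$. In both cases
$$
t_j^{-1}\lesssim h^3+G(h)\quad\text{and}\quad t_j^{-1}\lesssim1+L(h)\qquad(j\in J).\tag{12}
$$

*Step 2: a moving disc.* Let $p=(x,y)\in\Omega_h$ be in level $k$. We move a horizontal disc inside $\overline\Omega$ from the degenerate disc $\{p\}$ to $\Gamma_B$, never above $p$. To *shrink* a disc to a disc contained in it means to interpolate centre and radius linearly.

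The motion has stages $j=k,k-1,\dots$. Stage $j$ starts with a disc $D(c,\rho_{j+1})$ in level $j$, where $\rho_{j+1}\le t_*$ and $\rho_{k+1}=0$. It either finishes the motion, or ends at depth $t_j$ with a radius $\rho_j\in[\rho_{j+1},t_*]$. Note that depth $t_0$ is the building plate.

(a) If $t_j>t_*$, we finish by shrinking the disc to $\{c\}$ and following $\gamma_c$.

(b) If $t_j\le t_*$ and $v_c$ points downwards, we translate the disc along $v_c$ to depth $t_j$ and put $\rho_j=\rho_{j+1}$. This is allowed by (C).

(c) If $t_j\le t_*$ and $v_c$ points upwards, put $\lambda_0=\Lambda\max(\rho_{j+1},t_j)\le r$. Let $\lambda$ be the least number in $[\lambda_0,r]$ with
$$\operatorname{dist}(\hat\beta_c(\lambda),P_j)\le\lambda/4,\tag{13}$$
and let $\lambda=r$ if there is none. Put $\rho_j=\lambda/\Lambda$. We shrink the disc to $D(\beta_c(\rho),\rho)$ with $\rho=\rho_{j+1}/(2\nu)$, and then increase $\rho$ to $\lambda$. There are two continuations.

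(c1) Suppose (13) holds. Choose $q\in\overline\Omega$ with $t_j\le t(q)\le2t_j$ and $|\hat q-\hat\beta_c(\lambda)|\le\lambda/4$. Then $|q-c|\le(\nu+1)r\le\kappa/4$. So Lemma 1 gives a disc
$$D^*=D(\beta_q(\rho_j),\rho_j)\subset\overline\Omega\cap B(c,\kappa).$$
Lifting $D^*$ along $v_c$ to the height of $c$ shifts it horizontally by at most $2t_j/\kappa\le\lambda/8$. Since $\lambda/4+(\nu+1)\rho_j+\lambda/8<\lambda$, the lifted disc lies in $D(\beta_c(\lambda),\lambda)$. We shrink to it and slide it along $-v_c$ to depth $t_j$. All these discs are lifts of $D^*$, so they lie in $\overline\Omega$.

(c2) Suppose (13) has no solution. By (3), we can slide $D(\beta_c(r),r)$ along $-v_c$ to $D(\gamma_c(r/\kappa),r)$. We do so, and finish by following $\gamma_c$ with constant radius $r$.

The motions in (a) and (c2) are called *final*, and all others *regular*. We measure the length of a motion by the variation of centre and radius. The regular part of stage $j$ stays in level $j$ and has length $\lesssim\rho_j+t_j$. Each of its discs $D(c',\rho')$ satisfies
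$$\rho_{j+1}\lesssim\rho'\lesssim\rho_j,\qquad|c'-c|\lesssim\rho'+t_j .$$
The numbers $\rho_i$ and $t_i$ do not decrease from one stage to the next. With $m=k-j+1$, we conclude that
$$|c'-p|\lesssim m\,(\rho'+t_j).\tag{14}$$

*Step 3: the radii.* In case (b), and in case (c1) with $\lambda=\lambda_0$, we have $\rho_j\le\max(\rho_{j+1},t_j)$. In the remaining instances of (c), the choice of $\lambda$ gives $\operatorname{dist}(\hat\beta_c(\lambda),P_j)\ge\lambda/4$. Moreover, lifting $D(\beta_c(\lambda),\lambda)$ along $v_c$ to height $h$ shows that $B'(\hat\beta_c(\lambda),\lambda/8)\times\{h\}\subset\Omega$. Hence
$$g_j\ge\lambda/8\quad\text{on }B'(\hat\beta_c(\lambda),\lambda/8).$$
This gives $\lambda\le8L(h)t_j$ and, by (14), $\lambda\lesssim m^n\mathcal Mg_j(x)$. It also shows that a final motion can only start in a stage $j\in J$. Induction over the stages yields
$$
\rho_j\lesssim(1+L(h))\,t_j,\qquad\rho_j\lesssim t_j+m^n\mu_j(x).\tag{15}
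$$

*Step 4: averaging.* For each $\xi\in B'(0,1)$, the points $c'+\rho'(\xi,0)$ of the moving disc form a curve from $p$ to $\Gamma_B$. Its length element is at most $|dc'|+|d\rho'|$. We average (8) over $\xi$.

On a regular disc of stage $j$, estimate (10) bounds the mean of $\zeta$ by a multiple of the mean of $Z_j$ over $B'(\hat c',\max(\rho',t_j/2))$. By (14), this is $\lesssim m^n\mathcal MZ_j(x)$. Likewise $\zeta(p)\lesssim\mathcal MZ_k(x)$.

A final motion starting in stage $j$ has length $\lesssim1$ and depth at least $t_{j+1}$. The mean of $\zeta$ over each of its discs is $\lesssim t_j^{-1/2}\|\mathcal E(u)\|_2$. In case (a) this holds pointwise, since $t_j\approx1$. In case (c2) it follows from (9) and (10), since the radius is $r$.

Inserting (14) and (15), we obtain
$$
U_0(p)\lesssim\sum_{j\le k}m^{3n+1}\,\frac{t_j^2+\mu_j(x)^2}{t_j}\,\mathcal MZ_j(x)+\|\mathcal E(u)\|_2\sum_{j\le k,\,j\in J}t_j^{-3/2},\tag{16}
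$$
$$
U_1(p)\lesssim(1+L(h))\sum_{j\le k}m^{n}\,\mathcal MZ_j(x)+\|\mathcal E(u)\|_2\sum_{j\le k,\,j\in J}t_j^{-3/2}.\tag{17}
$$

*Step 5: summation.* Level $k$ has thickness at most $t_k$, and $x$ ranges over a bounded set. Moreover, $\sum_{k\ge j}(k-j+1)^{3n+1}t_k\lesssim t_j$. Integrating (16) and using (9) gives
$$
\|U_0\|_1\lesssim\sum_j\big(t_j^{3/2}+t_j^{-1/2}\|\mu_j\|_4^2\big)\alpha_j+\|\mathcal E(u)\|_2\sum_{j\in J}t_j^{-1/2}.
$$
We apply the Cauchy–Schwarz inequality and (11) to the first sum. The second sum is bounded by a multiple of the supremum of its terms, which is controlled by (12). Thus $\|U_0\|_1^2\lesssim(h^3+G(h))\|\mathcal E(u)\|_2^2$.

By (17), the $L^2$ norm of $U_1$ on level $k$ is bounded by a multiple of
$$
\sum_{j\le k}(k-j+1)^n\,2^{-(k-j)/2}\,b_j,\qquad b_j=(1+L(h))\alpha_j+\chi_J(j)\,t_j^{-1}\|\mathcal E(u)\|_2 .
$$
Young's inequality for sequences, (9) and (12) give
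$$\|U_1\|_2\lesssim\Big(\sum_j b_j^2\Big)^{1/2}\lesssim(1+L(h))\|\mathcal E(u)\|_2 .$$
Both upper bounds now follow from (7). ∎

The existence of a height-independent Korn constant can be decided without (S).

**Theorem 4.** *For every $\Omega$ as in Section 2,*
$$1+L\ \lesssim\ \sup_{0<h\le H}K(h)\ \lesssim\ (1+L)^{d+1}.$$
*In particular, the Korn constants are bounded if and only if the overhang angle condition holds.*

*Proof.* Let $p=(x,y)\in\overline\Omega$ and $\ell(p,t)\ge2^mt$ for some integer $m\ge1$. We may assume $t\le y$, since $\ell(p,\cdot)$ is constant for $t\geq y$. Put $h=\min(y+t,H)$ and
$$V_i=\big|\Omega\cap\big(B'(x,2^it)\times(y-t,y+t)\big)\big| .$$
For $1\le i\le m$, use (4) with $s=y-t$ and $w(z)=(z_1-x_1)\psi((z-x)/(2^it))$. By (5),
$$V_{i-1}\le CK(h)\,4^{-i}\,V_i .$$
By (C) we have $V_0\gtrsim t^d$, and trivially $V_m\lesssim2^{mn}t^d$. Multiplying the inequalities gives $1\lesssim(CK(h))^m2^{-m(m+1)}2^{mn}$. Hence $K(h)\gtrsim2^m$. Together with $K\ge1$, this proves the lower bound.

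Now let $L<\infty$, and let $p=(x,y)\in\Omega_h$ be in level $k$. Descend from $p$ to the plate in equal height steps, passing each time to a nearest point of the next layer. As the step size tends to zero, the Arzelà–Ascoli theorem yields a curve in $\overline\Omega$ whose horizontal component is an $L$-Lipschitz function of the height.

The part of this curve in level $j$ has length at most $(1+L)t_j$ and horizontal distance at most $Lt_j$ from $x$. Define $\tilde Z_j$ like $Z_j$, but with horizontal radius $(2+L)t_j$. Then (8) gives
$$U_1(p)\lesssim(1+L)\sum_{j\le k}\tilde Z_j(x),\qquad\text{where}\quad\|\tilde Z_j\|_2\lesssim(1+L)^{n/2}t_j^{-1/2}\alpha_j .$$
The summation in Step 5 yields $K(h)\lesssim(1+L)^{n+2}$. ∎

Suppose that $\partial\Omega$ is differentiable at a point $p$ above the plate, with outer normal $-e_d$. Then $\ell(p,t)/t\to\infty$ as $t\to0$. Consequently, the Korn inequality of [5] loses its uniformity as soon as one cavity of class $C^1$ is cut out of the box.

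Theorem 3, (2) and Lemma 7 settle the planar case without further assumptions.

**Corollary 1.** *Let $d=2$. Then $W<\infty$ if and only if $\Omega$ has no islands and*
$$\int_0^H\omega(h)\big(h^3+G(h)\big)\,dh<\infty .$$

## 4 Consequences for the phase field model

In [5], the admissible set $\Phi_{ad}$ consists of the $H^1$ fields $\varphi$ with values in the Gibbs simplex of $\mathbb R^N$ and mean value $\mathfrak m$. The last component is void, and gravity is $f=-(1-\varphi_N)e_d$. The tensor $\mathcal C(\varphi)$ is bounded and uniformly positive definite for a fixed interface parameter $\varepsilon$. We write $\bar W(\varphi)$ and $\bar W_\Delta(\varphi)$ for the resulting penalties.

We first regard $\Omega$ as the design domain.

**Corollary 2.** *Assume (S) and $\mathfrak m_N<1$. With constants that also depend on $\mathfrak m$ and on the bounds for the tensors,*
$$\sup_{\varphi\in\Phi_{ad}}\bar W(\varphi)\approx\bar W(\mathfrak m)\approx\int_0^H\omega(h)\big(h^3+G(h)\big)\,dh .$$
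*The same holds for $\bar W_\Delta$ and the corresponding Riemann sum, uniformly in $M$.*

*Proof.* The constant field $\mathfrak m$ is admissible. Apply (2) and Theorem 3. ∎

For a box we have $G=0$. Hence the condition $\int\omega(h)h\,dh<\infty$, under which [5, Theorem 2] gives a finite $\bar W$, can be weakened to $\int\omega(h)h^3dh<\infty$, and no further.

Next we regard $\Omega$ as the printed shape inside a rectangular design domain $Q=Q_B\times(0,H)$. We take one material and void, so that $\varphi=(\varrho,1-\varrho)$. The tensor, force and Ginzburg–Landau energy of [5] are then
$$
\varrho^2\mathcal C^1+(1-\varrho^2)\varepsilon^2\tilde{\mathcal C},\qquad f=-\varrho e_d,\qquad
E_\varepsilon(\varrho)=\int_Q\varepsilon|\nabla\varrho|^2+\frac{\varrho(1-\varrho)}\varepsilon ,
$$
with fixed positive definite $\mathcal C^1$ and $\tilde{\mathcal C}$. Let $F_\varepsilon(h,\varrho)$ and $\bar W_\varepsilon(\varrho)$ be the corresponding self-weight and penalty on $Q$. The next result determines which shapes remain attainable as $\varepsilon\to0$.

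**Theorem 5.** *Let $\Omega\subset Q$ satisfy (S), and let $\int_0^H\omega(h)h\,dh<\infty$. The following are equivalent.*

1. *There are $\varrho_\varepsilon\in H^1(Q;[0,1])$ with $\int_Q\varrho_\varepsilon=|\Omega|$ and $\varrho_\varepsilon\to\chi_\Omega$ in $L^1$, such that $\bar W_\varepsilon(\varrho_\varepsilon)+E_\varepsilon(\varrho_\varepsilon)$ stays bounded as $\varepsilon\to0$.*
2. *$\int_0^H\omega(h)G(h)\,dh<\infty$.*

*For $d=2$, condition (S) can be omitted if the absence of islands is added to statement 2.*

*Proof.* Assume statement 1. Insert a fixed $u\in\mathcal T$ into (1) on $Q_h$, let $\varepsilon\to0$, and then optimize over $u$. This gives
$$\liminf_{\varepsilon\to0} F_\varepsilon(h,\varrho_\varepsilon)\ge cF_-(h).$$
Fatou's lemma and Theorem 3 imply statement 2. If $d=2$ and (S) is not assumed, the same inequality and Lemma 7 first exclude islands, and hence give (S).

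Assume statement 2. Put
$$\varrho_\varepsilon=\theta_\varepsilon\big(1-\operatorname{dist}(\cdot,\Omega)/\varepsilon\big)_+ ,$$
where $\theta_\varepsilon\le1$ is fixed by the mass constraint. The collar $T_\varepsilon=\{0<\operatorname{dist}(\cdot,\Omega)<\varepsilon\}$ has volume $O(\varepsilon)$. Hence $\theta_\varepsilon=1-O(\varepsilon)$ and $E_\varepsilon(\varrho_\varepsilon)=O(1)$.

Integration along transversal lines in Lipschitz charts shows that $\int_{T_\varepsilon}|\phi|\le C\varepsilon\|\phi\|_{W^{1,1}(\mathbb R^d)}$. Extend $u\in H^1_B(Q_h)^d$ by even reflection at $y=h$, by zero for $y\notin(0,2h)$, and laterally by reflection and a fixed cutoff. The Poincaré and Korn inequalities on $Q_h$ hold with constants independent of $h$ [5, Appendix]. Therefore
$$\int_{T_\varepsilon\cap Q_h}|u|\le C\varepsilon h^{1/2}\|\mathcal E(u)\|_{L^2(Q_h)},$$
and consequently
$$
\Big|\int_{Q_h}\varrho_\varepsilon u_d\Big|\le F_+(h)^{1/2}\|\mathcal E(u)\|_{L^2(\Omega_h)}+Ch^{1/2}\varepsilon\|\mathcal E(u)\|_{L^2(Q_h)} .
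$$
The elastic energy is at least $c\|\mathcal E(u)\|^2_{L^2(\Omega_h)}+c\varepsilon^2\|\mathcal E(u)\|^2_{L^2(Q_h)}$. Thus $F_\varepsilon(h,\varrho_\varepsilon)\le C(F_+(h)+h)$, and Theorem 3 gives statement 1. ∎

## 5 Examples

### 5.1 Impact of the overhang profile

Let $a:\mathbb R\to[1,2]$ be nondecreasing and left-continuous, with $a=1$ on $(-\infty,1]$ and $a=2$ on $(2,\infty)$. Consider
$$\Omega=\{(x,y):0<y<3,\ 0<x<a(y)\}.$$
Conditions (B), (C) and (S) hold with one $\kappa$ for all such profiles. For (C), take $v=(-1,1)$ near the overhang. For (S), move horizontally to $x=\frac12$ and then downwards. Integration in $x$ gives, for $0<h<3$,
$$
G(h)=\frac15\int_{-\infty}^h\frac{(a(h)-a(s))^5}{(h-s)^2}\,ds.\tag{18}
$$
The values $s<0$ contribute at most $1$, and $G=0$ on $(0,1]$. Also $\sup_hL(h)=\operatorname{Lip}(a)$. Theorem 3 therefore yields the following.

**Corollary 3.** *Let $\int_0^3\omega(h)h^3dh<\infty$. With constants depending on $\omega$ and $\mathcal C$, but not on $a$,*
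$$
\sup_hK(h)\approx1+\operatorname{Lip}(a)^2,\qquad
W\approx1+\int_0^3\!\!\int_0^3\frac{|a(h)-a(s)|^5}{|h-s|^2}\,ds\,dh .
$$
*In particular, $W<\infty$ if and only if $a\in W^{1/5,5}(0,3)$.*

We keep this assumption on $\omega$ in the following cases.

**Straight overhangs.** Let $a(y)=1+\min\{1,(y-1)_+/\alpha\}$ with $0<\alpha\le\frac12$. By (18), $G\lesssim1/\alpha$ everywhere, and $G(h)\approx1/(h-1)$ for $1+\alpha\le h<3$. Hence
$$\sup_hK(h)\approx\alpha^{-2},\qquad\sup_hF(h)\approx\alpha^{-1},\qquad W\approx\log(1/\alpha).$$
Thus a large bound $W\le W_0$ still admits slopes as small as $e^{-cW_0}$. A jump of $a$, which is an exactly flat ceiling, gives $W=\infty$.

**Flattening arches.** Let $a(y)=2-b(2-y)$ on $[1,2]$, where $b$ is an increasing concave bijection of $[0,1]$. Extend $b$ by $1$ on $(1,\infty)$. By subadditivity of $b$, the function $G$ is largest at $h=2$. Hence
$$\sup_hF(h)<\infty\iff F(2)<\infty\iff\int_0^1\frac{b(s)^5}{s^2}\,ds<\infty .$$
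In Corollary 3, the pairs of heights on opposite sides of $2$ contribute an amount comparable to $\int_0^2b(s)^5ds/s$. The other pairs contribute at most a multiple of this, since $b(s)-b(\tau)\le b(s)(s-\tau)/s$ for $0<\tau<s$. Hence
$$W<\infty\iff\int_0^1\frac{b(s)^5}{s}\,ds<\infty .$$
With $\xi=2-x$, we obtain the following thresholds.

| Underside near the tip | Bounded Korn constants | Bounded self-weights | Finite $W$ |
|---|---|---|---|
| $y=2-\xi^p$, $p\ge1$ | iff $p=1$ | iff $p<5$ | always |
| $y=2-\exp(-\xi^{-p})$, $p>0$ | never | never | iff $p<5$ |

For $y=2-\xi^6$, the penalty $W$ is finite, but $W_\Delta=\infty$ whenever $3$ divides $M$. So the two conclusions of [5, Theorem 2], a finite integral and sums bounded independently of $M$, separate for non-rectangular domains.

**Rough profiles.** Suppose $a$ is Hölder continuous with some exponent $\theta>0$. Monotonicity gives $\int(a(h)-a(h-t))^5dh\le Ct^{1+4\theta}$, so $W<\infty$. If $\theta>1/5$, then (18) even bounds all self-weights. This applies to the Cantor function, although almost every downward-facing boundary point then has a horizontal tangent. If $\int\omega(h)h\,dh<\infty$, all these shapes are attainable in the sense of Theorem 5.

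### 5.2 Example in 3D

For $d=3$, the absence of islands cannot replace (S) in Theorem 3. Let
$$T=([0,4]\times\{0\})\cup([3,4]\times[-1,1]),\qquad g(x)=\min\{(x_1+1)_+,\,1+\operatorname{dist}(x,T)\},$$
$$\Omega=\{(x,y):x\in(-2,4)\times(-1,1),\ g(x)<y<3\}.$$
The sublevel sets of $g$ are connected, so there are no islands. At height $h=1+\tau$ with small $\tau>0$, a plate of thickness $\tau$ hangs on a rod with cross-section $\tau^2$.

At this height we have $\ell\le t$ for $t\le\tau$, and $\ell$ is bounded. Hence $G(h)\lesssim\tau^{-1}$. Now use (4) with $s=0$ and a function $w$ which, on the rectangle, is a convex function of $x_1$, zero for $x_1\le1$, and affine with slope $1$ for $x_1\ge2$. Then $\int_{\Omega_h} u_3\gtrsim\tau$ and $\|\mathcal E(u)\|_2^2\lesssim\tau^4$. Thus $F_-(h)\gtrsim\tau^{-2}$, which is not bounded by a multiple of $h^3+G(h)$.

## 6 Appendix

We use the Korn and Poincaré inequalities on star-shaped domains in the following form, see [14]. Let $V$ be a domain of diameter at most $t$ that is star-shaped with respect to a ball of radius $\eta t$. For each $u\in H^1(V)^d$ there is an affine map $R$ with skew-symmetric gradient such that
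$$
\|\nabla(u-R)\|_{L^2(V)}+t^{-1}\|u-R\|_{L^2(V)}\le C(d,\eta)\|\mathcal E(u)\|_{L^2(V)}.\tag{19}
$$

Put $\eta=\kappa^3/128$. For $q\in\overline\Omega$ and $0<t\le1/\kappa$, let $V(q,t)$ be the union of the convex hulls of the sets
$$\{z\}\cup B\big(q+\tfrac{\kappa^2t}{16}v_q,\,4\eta t\big),\qquad z\in\Omega\cap B(q,4\eta t).$$
This set is open and star-shaped with respect to the displayed ball. By (C),
$$
\Omega\cap B(q,4\eta t)\subset V(q,t)\subset\Omega\cap B(q,t/8).\tag{20}
$$

**Lemma 6** (Estimate along curves). *For every $\Omega$ as in Section 2 and every $u\in H^1_B(\Omega_h)^d$, the functions*
$$
U_0(p)=t(p)^{-d}\int_{\Omega\cap B(p,\eta t(p))}|u|,\qquad
U_1(p)=\Big(t(p)^{-d}\int_{\Omega\cap B(p,\eta t(p))}|\nabla u|^2\Big)^{1/2}
$$
*satisfy (7) and (8).*

*Proof.* By (C), the set $\Omega\cap B(q,\rho)$ contains a ball of radius $\approx\rho$ whenever $q\in\overline\Omega$ and $\rho\le1/\kappa$. For $z\in\Omega_h$, every $p\in\Omega\cap B(z,\eta t(z)/2)$ satisfies $t(p)\approx t(z)$ and $z\in B(p,\eta t(p))$. Fubini's theorem gives (7).

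For (8), choose points $q_0=p,q_1,\dots,q_m$ along $\Gamma$, with depths $\tau_i=t(q_i)$, as follows. The arc from $q_i$ to $q_{i+1}$ has length $\eta\tau_i$, and the arc after $q_m$ is shorter than $\eta\tau_m$. Let $R_i$ be given by (19) on $V(q_i,\tau_i)$, and put
$$\zeta_i=\tau_i^{-d/2}\|\mathcal E(u)\|_{L^2(V(q_i,\tau_i))},\qquad R_{m+1}=0,\qquad\zeta_{m+1}=0 .$$
We claim that
$$
|\nabla(R_i-R_{i+1})|+\tau_i^{-1}|(R_i-R_{i+1})(q_i)|\lesssim\zeta_i+\zeta_{i+1}\qquad(0\le i\le m).\tag{21}
$$
For $i<m$, the two sets $V(q_i,\tau_i)$ and $V(q_{i+1},\tau_{i+1})$ share a ball of radius $\approx\tau_i$ by (20). So (21) follows from (19) and the equivalence of norms on affine maps.

For $i=m$, let $b$ be the endpoint of $\Gamma$. By (B), there is a disc $D\subset\Gamma_B\cap B(b,\eta\tau_m)$ of radius $\kappa\eta\tau_m$. By (C) and (20), the slanted cylinder $D+(0,\kappa\eta\tau_m)v_b$ lies in $V(q_m,\tau_m)$. Since $u=0$ on $D$, the trace inequality on this cylinder and (19) give
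$$|D|^{-1}\int_D|R_m|^2\lesssim\tau_m^2\zeta_m^2 .$$
An affine map with skew-symmetric gradient that vanishes on a hyperplane is zero. Equivalence of norms and scaling now give (21) for $i=m$.

Writing $R_0=\sum_{i\le m}(R_i-R_{i+1})$ and using $\tau_0\le|q_i-p|+\tau_i$, we obtain
$$U_1(p)\lesssim\sum_i\zeta_i,\qquad U_0(p)\lesssim\sum_i\big(|q_i-p|+\tau_i\big)\zeta_i .$$
By (20), $\zeta_0\le\zeta(p)$, and $\zeta_i\lesssim\zeta(q)$ for all $q$ on the arc from $q_{i-1}$ to $q_i$. This arc has length $\approx\tau_i$, and (8) follows. ∎

**Lemma 7** (Islands). *If $\Omega$ has an island, then $F_-=\infty$ on an interval of heights. If $d=2$ and $\Omega$ has no islands, then (S) holds for some $\kappa$.*

*Proof.* Let $I\subset\Omega_h$ be an island. For $q\in\overline\Omega$ with $q_d<h$, the connected set $V(q,h-q_d)\subset\Omega_h$ contains all points of $\Omega$ near $q$. Hence, for $h'<h$, the set $I\cap\Omega_{h'}$ has positive distance from the rest of $\Omega_{h'}$. It also has positive distance from the plate. So some $u\in\mathcal T$ equals $e_d$ on this set and vanishes on the rest of $\Omega_{h'}$. Thus $F_-(h')=\infty$ for all $h'<h$ close to $h$.

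Now let $d=2$, and assume that there are no islands.

*Step 1: paths from interior points.* Every $q\in\Omega$ can be joined to $\Gamma_B$ by a polygon in $\{y\le q_2\}$ along which horizontal discs of some fixed radius stay in $\overline\Omega$. Indeed, move slightly downwards into a component of $\Omega_{q_2}$. Its closure contains some $b\in\Gamma_B$, so the component contains all points of $\Omega$ near $b$. Then (B) and (C) provide the last segment.

Let $X$ be a compact subset of $\Omega$, or a short vertical segment standing on a relative interior point of $\Gamma_B$. Let $\rho>0$. Consider all $p$ for which
$$
\text{some }c\in X\text{ satisfies }c_2\le p_2\text{ and }\operatorname{conv}\big(\{p\}\cup D(c,\rho)\big)\subset\overline\Omega.\tag{22}
$$
These points satisfy (S) with a common constant. To see this for $X\subset\Omega$, cover $X$ by finitely many closed balls in $\Omega$. Go from $p$ to $c$, then to the lowest point of a ball containing $c$, and then along a fixed polygon as above. If $X$ is the vertical segment, go from $p$ to $c$ and then straight down.

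By compactness, it remains to verify (22) near each $p_0\in\overline\Omega$, with $X$ and $\rho$ depending on $p_0$. This is clear for $p_0\in\Omega$. If $v_{p_0}$ points downwards, take $c=p+\kappa v_{p_0}$.

*Step 2: the underside.* Let $p_0\in\partial\Omega$ have height $y_0$, and let $v_{p_0}$ point upwards. Let $\Sigma$ be the maximal horizontal segment of $\partial\Omega$ through $p_0$, possibly a single point. By (C), $\Omega$ lies on exactly one side of the relative interior of $\Sigma$, and $v_b$ points to that side for each $b\in\Sigma$. Hence all these vectors point upwards.

Near an endpoint $b$ of $\Sigma$, use the coordinates $b+\xi e_1+(y-y_0)v_b$. In them, $\Omega=\{y>g(\xi)\}$ with a Lipschitz function $g$. There are no $\xi_1<\xi_2<\xi_3$ near $0$ with
$$g(\xi_2)<\min\{g(\xi_1),g(\xi_3)\}.$$
Indeed, such a well cannot reach the plate, because $\{g=0\}$ is locally empty or a half-neighbourhood of $0$. It would therefore contain an island. It follows that $g$ is monotone on each side of $0$, close to $0$. By maximality of $\Sigma$, the boundary leaves each end of $\Sigma$ either strictly above or strictly below the height $y_0$.

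If $y_0>0$, it leaves downwards at one end at least, since otherwise an island forms above $\Sigma$. Slightly beyond each such end, choose a small closed ball in $\Omega$ centred at height $y_0$, and let $X$ be the union of these balls. If $y_0=0$, let $X$ be a short vertical segment over the midpoint of $\Sigma$. In both cases, the monotonicity shows that every $p\in\overline\Omega$ close to $\Sigma$ is joined to $X$ by a horizontal segment in $\overline\Omega$. This gives (22) for small $\rho$. ∎
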